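# A continuation extragradient method for smooth nonmonotone equilibrium problems in Hilbert spaces, with complexity polynomial in a clique number

Claude

*Autonomous unpublished manuscript*

**MSC:** 47J20, 47J25, 65K15, 68Q25

**Keywords:** Equilibrium problem; Nonmonotone bifunction; Extragradient method; Tikhonov continuation; Oracle complexity

## Abstract

We study equilibrium problems on a bounded closed convex subset of a real Hilbert space, with no monotonicity or Minty condition. The diagonal gradient of the bifunction is assumed to have a Lipschitz derivative near the feasible set. Let ω be the largest number of points in that neighborhood such that every two violate pseudomonotonicity by a margin that is a fixed power of the accuracy ε. We give a deterministic method that finds an ε-solution with poly(1/ε)·ω² gradient evaluations and poly(ω/ε) operations, in any dimension and without knowing ω. At a small fixed accuracy, every deterministic method needs order ω evaluations in the worst case. Consequently, smooth problems that are pseudomonotone up to a Lipschitz dependence on r unobserved aggregates are solvable in ε^{−O(r)} operations. Under weak upper semicontinuity the method always terminates, and all weak cluster points of its outputs are solutions.

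## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $\mathcal B$ be a bifunction with $\mathcal B(x,x)=0$. The equilibrium problem [2] asks for $x^*\in C$ such that

$$\mathcal B(x^*,y)\ge 0\quad\text{for all } y\in C. \tag{EP}$$

It contains variational inequalities, Nash equilibria and market equilibria as special cases. Its standard solver is the extragradient method [3,4]:

$$y_k=\arg\min_{y\in C}\{\varpi\mathcal B(x_k,y)+\tfrac12\|y-x_k\|^2\},\qquad x_{k+1}=\arg\min_{y\in C}\{\varpi\mathcal B(y_k,y)+\tfrac12\|y-x_k\|^2\}. \tag{1}$$

Rehman, Tan and Yao [1] combined its subgradient version [5] with inertia, relaxation and a Tikhonov-type anchor. They asked whether (1) can be modified to converge without monotonicity. Both of their theorems, however, assume that $\mathcal B$ is pseudomonotone.

The usual substitute for pseudomonotonicity is a Minty solution, that is, a point $x^*$ with $\mathcal B(y,x^*)\le0$ for all $y\in C$. This hypothesis gives convergence in Hilbert spaces [6] and a polynomial-time algorithm for variational inequalities in $\mathbb R^n$ [7]. A weakened form is used in [8,9]. All these conditions require one point toward which the whole problem is oriented.

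Homotopy methods [10,11] need no such point. On the other hand, every black-box method for general problems has a worst-case cost exponential in the dimension [12]. Polynomial approximation schemes are known when the difficulty lies in an explicitly given subspace of small dimension. Examples are quadratic programs with few negative eigenvalues [13] and games of fixed rank [14].

This suggests the following question.

*Can the cost of solving (EP) be bounded by how much pseudomonotonicity fails, independently of the dimension and without knowing where it fails?*

We answer it for smooth problems on bounded sets. Let $F(x)$ be the gradient of $\mathcal B(x,\cdot)$ at $x$. Join two points $x,y$ of a neighborhood of $C$ by an edge if

$$\langle F(x),y-x\rangle\ge\eta\quad\text{and}\quad\langle F(y),x-y\rangle\ge\eta .$$

For a pseudomonotone bifunction this graph has no edges. We show that a problem can be hard only if the graph has large cliques. Write $\omega(\eta)$ for its clique number, and assume that $F$ has a Lipschitz derivative near $C$. Our contributions are as follows.

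1. We give a deterministic method that finds an $\varepsilon$-solution with $\mathrm{poly}(1/\varepsilon)\,\omega(\eta)^2$ evaluations of $F$, where $\eta$ is polynomial in $\varepsilon$. Its total work is polynomial in $1/\varepsilon$ and $\omega(\eta)$ (Theorem 3.8).
2. Under the weak upper semicontinuity assumed in [1], imposed near $C$, the method terminates even if $\omega(\eta)=\infty$. Weak cluster points of its outputs solve (EP), and they are strong cluster points if $F$ is of class $(S_+)$ (Theorem 3.9).
3. At a small fixed accuracy, deterministic methods need order $\omega(\eta)$ evaluations in the worst case. This holds even if $F'$ is everywhere a rank-two perturbation of a positive multiple of the identity (Theorem 3.10).
4. Problems that are pseudomonotone up to a Lipschitz dependence on $r$ hidden nonlinear aggregates are solved in $\varepsilon^{-O(r)}$ operations, and the order of the exponent is optimal (Section 4).

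Several ingredients are classical. The continuation rests on Browder's theorem [15]. Enlarging a subspace by residuals is the idea of nonlinear Krylov methods [16], and the grid over a negative eigenspace follows Vavasis [13]. The lower bound combines the resisting oracle of [17] with a map inspired by the fixed-point-free cones of Kinoshita and Knill [18,19]. The new point is that one clique number controls three things: the size of the continuation path, the dimension of the subspace, and the size of the grid.

Our smoothness hypothesis is more restrictive than the Lipschitz-type condition of [1]. The exponents are large and have not been optimized, so the results concern tractability rather than practical speed.

Section 2 collects preliminaries. Section 3 presents the method and the main theorems. Section 4 gives applications, and Section 5 concludes.

## 2. Preliminaries

We write $P_S$ for the metric projection onto a closed convex set $S$, and $d(x)=\|x-P_Cx\|$. The function $d^2$ is convex with gradient $2(I-P_C)$, and $I-P_C$ is nonexpansive. Weak convergence is denoted by $\rightharpoonup$.

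**Definition 2.1.** Let $S\subset\mathcal H$ and $\Phi:S\to\mathcal H$.

- (i) $\mathcal B$ is *pseudomonotone* on $S$ if $\mathcal B(x,y)\ge0$ implies $\mathcal B(y,x)\le0$ for $x,y\in S$.
- (ii) $\Phi$ is *quasimonotone* on $S$ if $\min\{\langle\Phi(x),y-x\rangle,\langle\Phi(y),x-y\rangle\}\le0$ for $x,y\in S$. Monotone and pseudomonotone maps have this property.
- (iii) $\Phi$ is of *class $(S_+)$* if $x_k\rightharpoonup x$ and $\limsup_k\langle\Phi(x_k),x_k-x\rangle\le0$ imply $x_k\to x$.

**Lemma 2.2** ([15]). *Let $X$ be a nonempty compact convex subset of a Euclidean space, and let $\Phi:X\times[0,K]\to X$ be continuous. Then $\{(x,s):\Phi(x,s)=x\}$ has a connected subset that meets both $X\times\{0\}$ and $X\times\{K\}$.*

**Lemma 2.3** (cf. [20]). *Let $E$ be a $\mu$-strongly monotone, $L$-Lipschitz self-map of a Euclidean space, with $\mu\le L/2$ and zero $x^*$. The extragradient iteration*

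$$y_k=x_k-\tfrac1{2L}E(x_k),\qquad x_{k+1}=x_k-\tfrac1{2L}E(y_k)$$

*satisfies $\|x_{k+1}-x^*\|^2\le(1-\frac{\mu}{2L})\|x_k-x^*\|^2$.*

This follows from the standard estimate $\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\frac34\|x_k-y_k\|^2-\frac\mu L\|y_k-x^*\|^2$.

**Lemma 2.4.** *For $0<\theta<1$, the unit sphere of $\mathbb R^m$ contains at least $\theta^{-(m-1)}$ points at mutual distances at least $\theta$.*

**Proof.** A maximal such set is a $\theta$-net of the sphere. Its projection is a $\theta$-net of the unit ball of $\mathbb R^{m-1}$. Compare volumes. ∎

## 3. Main results

**Assumption 3.1.** Let $0<\varrho\le1$ and $\Omega=\{x:d(x)\le\varrho\}$.

- (A1) $C$ is closed and convex, contains $0$, and lies in the closed unit ball.
- (A2) There is a map $F:\Omega\to\mathcal H$ such that $\mathcal B(x,x)=0$ and $\mathcal B(x,y)\ge\langle F(x),y-x\rangle$ for $x,y\in\Omega$.
- (A3) $F$ is Fréchet differentiable, and for $x,y\in\Omega$,
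$$\|F(x)\|\le1,\qquad\|F'(x)\|\le1,\qquad\|F'(x)-F'(y)\|\le\|x-y\|.$$

Condition (A2) holds if $\mathcal B(x,\cdot)$ is convex with gradient $F(x)$ at $x$. The unit constants are a normalization. If $C$ lies within distance $D$ of $x_0\in C$, substitute $x_0+Dx$ for $x$ and divide $\mathcal B$ by an upper bound for $D\sup\|F\|$, $D^2\sup\|F'\|$ and $D^3\operatorname{Lip}F'$.

**Definition 3.2.** A point $x\in C$ is an *$\varepsilon$-solution* if $\langle F(x),y-x\rangle\ge-\varepsilon$ for all $y\in C$. For $\eta>0$, a set $S\subset\Omega$ is an *$\eta$-clique* if

$$\langle F(x),y-x\rangle\ge\eta\quad\text{for all ordered pairs of distinct }x,y\in S .$$

The *clique number* $\omega(\eta)\ge1$ is the supremum of the cardinalities of $\eta$-cliques.

By (A2), an $\varepsilon$-solution satisfies $\mathcal B(x,y)\ge-\varepsilon$ on $C$. If $\mathcal B$ is pseudomonotone on $\Omega$, then $\omega\equiv1$.

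Fix an integer $K\ge\max\{100,1/\varrho\}$ and put

$$\delta=K^{-7},\qquad\zeta=K^3\delta^2=K^{-11},\qquad\eta=K^{-22},$$

$$\Psi(x)=\tfrac12\|x\|^2+K^2d(x)^2,\qquad G(x,s)=\nabla\Psi(x)+sF(x)\quad(0\le s\le K).$$

The map $\nabla\Psi(x)=x+2K^2(x-P_Cx)$ is 1-strongly monotone and $(1+2K^2)$-Lipschitz. The method explores the zeros of $G$ from $s=0$ to $s=K$. It maintains a finite set $Z$ of *centers* and a finite-dimensional subspace $U$.

---

**Algorithm 1: Continuation extragradient method**

**Initialization.** Set $Z=\{0\}$ and $U=\{0\}$. Store all computed values of $F$.

**Step 1 (local models).** Let $u_1,\dots,u_n$ be the orthonormal basis of $U$, in order of creation. For $z\in Z$, define a linear map $J_z:U\to\mathcal H$ and a model $G_z$ by

$$J_zu_i=\frac{F(z+(\delta/i)u_i)-F(z)}{\delta/i},\qquad G_z(x,s)=\nabla\Psi(x)+s\big(F(z)+J_z(x-z)\big).$$

Let $N_z\subset U$ be spanned by the eigenvectors of the symmetric part of $P_UJ_z$ with eigenvalues below $-1/(2K)$. Identify $N_z$ isometrically with $\mathbb R^k$. Let $\mathcal A_z$ consist of the points of $(\delta^2/\sqrt k)\mathbb Z^k$ of norm at most $3\delta$, with $\mathcal A_z=\{0\}$ if $k=0$.

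**Step 2 (monotone subproblems).** For each $z\in Z$, $s\in\delta^2\mathbb Z\cap[0,K]$ and $a\in\mathcal A_z$, define on $U$

$$E(x)=P_UG_z(x,s)+2K\big(P_{N_z}(x-z)-a\big). \tag{2}$$

Run the iteration of Lemma 2.3 from $z$, with $L=3K^2$, until $\|E(x)\|\le\delta^2$. Call $(x,s)$ a *candidate* if

$$\|x-z\|\le3\delta\quad\text{and}\quad\|P_UG_z(x,s)\|\le\zeta/2 .$$

Its *defect* is $v=(I-P_U)G_z(x,s)$.

**Step 3 (new direction).** If some candidate has $\|v\|>\delta/8$, append $v/\|v\|$ to the basis of $U$ and go to Step 1.

**Step 4 (stopping).** Otherwise, if some candidate has $s=K$, return $\hat x_K=P_Cx$.

**Step 5 (new center).** Otherwise, choose a candidate with $\operatorname{dist}(x,Z)\ge\delta$, add $x$ to $Z$, and go to Step 1.

---

We first show that the algorithm is well defined.

**Lemma 3.3.** *Under Assumption 3.1, the following hold throughout the algorithm.*

- *(i) The centers lie in $U\cap\Omega$ and are at mutual distances at least $\delta$. Each center $z$ satisfies $\|G(z,s_z)\|\le\delta/4$ for some $s_z\in[0,K]$.*
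- *(ii) Every point $x$ within distance $1/(3K)$ of a center has $d(x)\le1/K$, and so lies in $\Omega$.*
- *(iii) For each center $z$, we have $\|J_z-F'(z)|_U\|\le\delta$ and*
$$\|G(x,s)-G_z(x,s)\|\le8K\delta^2\qquad(x\in U,\ \|x-z\|\le3\delta). \tag{3}$$
- *(iv) Every candidate $(x,s)$ with defect $v$ satisfies $\|G(x,s)-v\|\le\zeta$.*

**Proof.** Statement (i) holds initially because $G(0,0)=0$. We derive (ii)–(iv) from (i), and then check that (i) is preserved.

Since $0\in C$, we have $\langle z,z-P_Cz\rangle\ge0$. Hence $\langle\nabla\Psi(z),z-P_Cz\rangle\ge2K^2d(z)^2$. By (i), $\|\nabla\Psi(z)\|\le K+1$. Therefore $d(z)\le(K+1)/(2K^2)\le2/(3K)$, which gives (ii).

By (A3), $\|J_zu_i-F'(z)u_i\|\le\delta/(2i)$. The operator norm of the difference is thus at most $\frac\delta2(\sum_i i^{-2})^{1/2}\le\delta$. For $x\in U$ with $\|x-z\|\le3\delta$, it follows that

$$\|F(x)-F(z)-J_z(x-z)\|\le\tfrac92\delta^2+3\delta^2\le8\delta^2 .$$

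This proves (iii). Statement (iv) follows from $\zeta/2+8K\delta^2\le\zeta$.

A point added in Step 5 has $\|v\|\le\delta/8$. Hence $\|G(x,s)\|\le\delta/8+\zeta\le\delta/4$, and (i) is preserved. ∎

**Lemma 3.4.** *Each subproblem in Step 2 stops after $O(K^2\log K)$ extragradient steps. Moreover, suppose that $x^*\in U$, $s^*\in[0,K]$, $\operatorname{dist}(x^*,Z)\le2\delta$ and $P_UG(x^*,s^*)=0$. Then there is a candidate $(x,s)$ with $\|x-x^*\|\le\delta$, and with $s=K$ if $s^*=K$.*

**Proof.** Since $\|J_z\|\le2$, the definition of $N_z$ gives

$$s\langle J_zu,u\rangle\ge-\tfrac12\|u\|^2-2K\|P_{N_z}u\|^2\qquad(u\in U).$$

Thus the map (2) is $\frac12$-strongly monotone. Its Lipschitz constant is at most $1+2K^2+4K\le3K^2$, and $\|E(z)\|\le3K$. Lemma 2.3 proves the first assertion.

For the second, take $z\in Z$ with $\|x^*-z\|\le2\delta$. Choose grid values $s$ and $a$ with

$$|s-s^*|\le\delta^2,\qquad\|a-P_{N_z}(x^*-z)\|\le\delta^2,$$

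taking $s=K$ if $s^*=K$. By (3), $\|E(x^*)\|\le8K\delta^2+\delta^2+2K\delta^2$. The computed point $x$ therefore satisfies

$$\|x-x^*\|\le2\big(\|E(x)\|+\|E(x^*)\|\big)\le22K\delta^2\le\delta .$$

In particular, $\|x-z\|\le3\delta$. Finally, (2) gives

$$\|P_UG_z(x,s)\|\le\delta^2+2K(22K\delta^2+\delta^2)\le50K^2\delta^2\le\zeta/2 .$$

So $(x,s)$ is a candidate. ∎

**Lemma 3.5.** *Whenever Step 5 is reached, a suitable candidate exists. Any point returned in Step 4 is a $(5/K)$-solution.*

**Proof.** The map $P_U\nabla\Psi:U\to U$ has a nonexpansive inverse $R$ with $R(0)=0$. Apply Lemma 2.2 to

$$(x,s)\mapsto R\big(-sP_UF(P_\Omega x)\big)$$

on the ball of radius $K$ in $U$. We obtain a connected set $\Gamma$ of fixed points that contains $(0,0)$ and a point with $s=K$. If $(x,s)\in\Gamma$ and $x\in\Omega$, then $P_UG(x,s)=0$.

Suppose Step 5 is reached, so that no candidate has $s=K$. By Lemma 3.4, a point of $\Gamma$ with $s=K$ has $\operatorname{dist}(x,Z)>2\delta$. By connectedness, some $(x^*,s^*)\in\Gamma$ has $\operatorname{dist}(x^*,Z)=2\delta$. Lemma 3.4 then supplies a candidate at distance at least $\delta$ from $Z$.

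In Step 4 we have $\|G(x,K)\|\le\delta/4$, $d(x)\le1/K$ and $\|x\|\le1.01$. With $\hat x=P_Cx$, the vector

$$F(\hat x)+2K(x-\hat x)=F(\hat x)-F(x)+\frac{G(x,K)-x}{K}$$

has norm at most $5/(2K)$. For $y\in C$ we have $\langle x-\hat x,y-\hat x\rangle\le0$ and $\|y-\hat x\|\le2$. Hence $\langle F(\hat x),y-\hat x\rangle\ge-5/K$. ∎

The next lemma is the core of the analysis. It applies to finite and infinite runs alike.

**Lemma 3.6.** *(i) The centers can be partitioned into at most $16K^{14}$ $\eta$-cliques.*

*(ii) Let $(x_i,s_i)$ be the candidate used at the $i$-th enlargement of $U$. The indices can be partitioned into at most $K^{80}$ groups, such that the points $x_i$ in each group are distinct and form an $\eta$-clique.*

**Proof.** For $x,y\in\Omega$, the strong convexity of $\Psi$ gives

$$s\langle F(x),y-x\rangle\ \ge\ \langle G(x,s),y-x\rangle+\Psi(x)-\Psi(y)+\tfrac12\|x-y\|^2. \tag{4}$$

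All points considered below have $d\le1/K$. They therefore satisfy $0\le\Psi<2$ and $\|x\|^2\le2$.

(i) Split $[0,2)$ into $16K^{14}$ intervals of length $\delta^2/8$. Let $z\ne z'$ be centers whose $\Psi$-values lie in the same interval, and put $t=\|z-z'\|\ge\delta$. By (4) and Lemma 3.3(i),

$$s_z\langle F(z),z'-z\rangle\ge-\frac{\delta t}4-\frac{\delta^2}8+\frac{t^2}2\ge\frac{\delta^2}8 .$$

Since $0\le s_z\le K$, we obtain $\langle F(z),z'-z\rangle\ge\delta^2/(8K)\ge\eta$.

(ii) Let $v_i$ be the defect used at the $i$-th enlargement. The $v_i$ are mutually orthogonal, and

$$\langle v_i,x_j\rangle=0\quad\text{for } i\ge j, \tag{5}$$

because $x_j$ belongs to $U$ before the $j$-th enlargement. By Lemma 3.3(iv),

$$\|G(x_i,s_i)-v_i\|\le\zeta,\qquad\delta/8<\|v_i\|\le\|x_i\|+2K+K+\zeta\le4K. \tag{6}$$

Put $\beta=K^{-10}$. Call $i<j$ *adjacent* if $|\langle v_i,x_j\rangle|>\beta^2/16$. Bessel's inequality gives $\sum_i\langle v_i,x_j\rangle^2\le32K^2$. So each $j$ is adjacent to at most $8192K^{42}$ smaller indices. Coloring the indices greedily in increasing order, we need at most $8193K^{42}$ colors to give adjacent indices different colors.

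Now group the indices by three labels: the color, the value of $s_i$, and the interval of length $\beta^2/16$ that contains $\Psi(x_i)$. The number of groups is at most

$$8193K^{42}\cdot2K^{15}\cdot32K^{20}\le K^{80}.$$

Let $i\ne j$ belong to one group, with common parameter $s$, and put $t=\|x_i-x_j\|$. Since $G(\cdot,s)$ is $3K^2$-Lipschitz on $\Omega$, (6) gives

$$3K^2t\ge\|v_i-v_j\|-2\zeta\ge\delta/10 .$$

Hence $t\ge\beta$. By (5), (6) and the coloring,

$$\langle G(x_i,s),x_j-x_i\rangle\ge\langle v_i,x_j\rangle-\zeta t\ge-\frac{\beta^2}{16}-\frac{\beta t}4 .$$

Inserting this into (4), we find

$$s\langle F(x_i),x_j-x_i\rangle\ge-\frac{\beta^2}8-\frac{\beta t}4+\frac{t^2}2\ge\frac{\beta^2}8 .$$

Thus $\langle F(x_i),x_j-x_i\rangle\ge\beta^2/(8K)\ge\eta$. ∎

It remains to bound the grids, whose size is exponential in $\dim N_z$.

**Lemma 3.7.** *For every center $z$, we have $K^{\dim N_z}\le K^3\omega(\eta)$ and $|\mathcal A_z|\le K^{24}\omega(\eta)^8$.*

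**Proof.** Let $k=\dim N_z$. The first assertion is trivial for $k\le3$, so assume $k\ge4$. By Lemma 3.3(iii),

$$q(u):=-\langle F'(z)u,u\rangle\ge\frac{\|u\|^2}{4K}\qquad(u\in N_z).$$

The space $N_z\cap F(z)^\perp$ has dimension at least $k-1$. A skew-symmetric bilinear form vanishes on some subspace of at least half the dimension. Hence there is a subspace $V\subset N_z\cap F(z)^\perp$, of dimension $m\ge(k-1)/2$, on which $\langle F'(z)u,u'\rangle$ is symmetric.

The function $\sqrt q$ is a Euclidean norm on $V$. By Lemma 2.4, the sphere $\sqrt q=K^{-5}$ contains at least $K^{2(m-1)}\ge K^{k-3}$ points at mutual $\sqrt q$-distances at least $K^{-7}$.

Let $u\ne u'$ be two of them, and put $t=\sqrt{q(u'-u)}$. Then $\|u\|^2\le4K^{-9}$, so $z+u\in\Omega$ by Lemma 3.3(ii). Also $\|u'-u\|\le2\sqrt K\,t$. Symmetry and $q(u)=q(u')$ give $\langle F'(z)u,u'-u\rangle=t^2/2$. Since $F(z)\perp V$, condition (A3) yields

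$$\langle F(z+u),u'-u\rangle\ge\frac{t^2}2-\frac12\|u\|^2\|u'-u\|\ge\frac{t^2}2-4K^{-17/2}t\ge\frac{t^2}4\ge\eta .$$

The points $z+u$ therefore form an $\eta$-clique, and $K^{k-3}\le\omega(\eta)$.

For the second assertion, let $k\ge1$. The lattice cubes centered at the points of $\mathcal A_z$ lie in the ball of radius $4\delta$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Hence $|\mathcal A_z|\le(17/\delta)^k\le K^{8k}$, and the first assertion applies. ∎

By an *operation* we mean any of the following: an evaluation of $F$ or $P_C$, an arithmetic operation on real numbers, a sum, scalar multiple, norm or inner product in $\mathcal H$, or the diagonalization of a symmetric matrix of order $\dim U$.

**Theorem 3.8.** *Let Assumption 3.1 hold, let $K\ge\max\{100,1/\varrho\}$ be an integer, and suppose that $\omega=\omega(K^{-22})$ is finite. Then Algorithm 1 returns a $(5/K)$-solution of (EP) after at most*

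$$K^{95}\,\omega^2$$

*evaluations of $F$. The total number of operations is at most $(K\omega)^{c}$, where $c$ is an absolute constant.*

**Proof.** By Lemma 3.6, $|Z|\le16K^{14}\omega$ and $\dim U\le K^{80}\omega$ at all times. By Lemma 3.5, every pass that does not stop increases one of these two numbers. So the algorithm stops after $O(K^{80}\omega)$ passes, and its output is a $(5/K)$-solution.

The map $F$ is evaluated only at the points $z$ and $z+(\delta/i)u_i$. Their number is at most

$$|Z|(1+\dim U)\le32K^{94}\omega^2\le K^{95}\omega^2 .$$

By Lemma 3.7, a pass contains at most $|Z|\cdot2K^{15}\cdot K^{24}\omega^8$ subproblems. The lattice points can be listed coordinate by coordinate in time polynomial in their number. By Lemma 3.4, each subproblem takes $O(K^2\log K)$ steps. Each step uses two projections onto $C$ and a number of other operations polynomial in $\dim U$. ∎

The algorithm does not use $\omega$. Even if nothing is known about $\omega$, Lemma 3.6 shows that a long run produces a large clique, and hence a certificate that the problem is far from pseudomonotone.

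We next replace finiteness of $\omega$ by condition (F5) of [1], imposed on $\Omega$:

- (A4) If $y_k\rightharpoonup y$ in $\Omega$, then $\limsup_k\mathcal B(y_k,x)\le\mathcal B(y,x)$ for every $x\in\Omega$.

**Theorem 3.9.** *Let Assumption 3.1 and (A4) hold. Then Algorithm 1 terminates for every admissible $K$, and the following hold as $K\to\infty$.*

- *(i) Problem (EP) has a solution, and every weak cluster point of $\{\hat x_K\}$ is a solution.*
- *(ii) If $F$ is of class $(S_+)$, the distance from $\hat x_K$ to the solution set tends to zero.*
- *(iii) If the solution is unique, $\hat x_K$ converges to it weakly. The convergence is strong if $F$ is of class $(S_+)$.*

**Proof.** If the algorithm does not stop, Lemma 3.6 gives an infinite $\eta$-clique $\{y_i\}$. Passing to a subsequence, assume $y_i\rightharpoonup y\in\Omega$. Letting $j\to\infty$ in $\langle F(y_i),y_j-y_i\rangle\ge\eta$, we obtain $\mathcal B(y_i,y)\ge\eta$ for all $i$. This contradicts (A4), since $\mathcal B(y,y)=0$.

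The sequence $\{\hat x_K\}$ is bounded. Suppose $\hat x_K\rightharpoonup\bar x$ along a subsequence. Then $\bar x\in C$. For $y\in C$ we have $\mathcal B(\hat x_K,y)\ge-5/K$, so (A4) gives $\mathcal B(\bar x,y)\ge0$. This proves (i).

Moreover, $\langle F(\hat x_K),\hat x_K-\bar x\rangle\le5/K$. Under $(S_+)$ the subsequence therefore converges strongly. Every subsequence has a weakly convergent subsequence, so (ii) and (iii) follow. ∎

Our last theorem shows that polynomial dependence on the clique number cannot be avoided.

**Theorem 3.10.** *There are absolute constants $\varepsilon_0,c_1,\gamma>0$ with the following property. Let $\mathcal H$ be infinite-dimensional, let $C$ be its closed unit ball, and let $\varrho=1$. For every $N\ge1$ and every deterministic algorithm that makes at most $N$ evaluations of $F$, there is a problem $\mathcal B(x,y)=\langle F(x),y-x\rangle$ satisfying (A1)–(A4) such that:*

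- *(i) $\omega(\eta)\le c_1N\eta^{-2}$ for all $0<\eta\le1$;*
- *(ii) $F'(x)-\gamma I$ has rank at most two for every $x$;*
- *(iii) the output of the algorithm is not an $\varepsilon_0$-solution.*

**Proof.** Let $\sigma:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$. Put $n=5N+8$, and let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. Define a smooth curve on the unit sphere by

$$c(j+t)=\cos\big(\tfrac\pi2\sigma(t)\big)e_j+\sin\big(\tfrac\pi2\sigma(t)\big)e_{j+1}\qquad(0\le j<n,\ 0\le t\le1),$$

with $c=e_0$ on $(-\infty,0]$ and $c=e_n$ on $[n,\infty)$. Note that $c(\alpha)\perp c(\alpha')$ if $\alpha,\alpha'\in[0,n]$ and $|\alpha-\alpha'|\ge2$.

For $\xi\ne0$ and $0\le j<n$, put

$$h=\|\xi\|,\qquad w_j=\sigma\Big(\frac{3(\xi_j^2+\xi_{j+1}^2)}{h^2}-2\Big),\qquad W=\sum_jw_j,\qquad a=\frac1W\sum_jjw_j,$$

with $a=0$ if $W=0$. Define

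$$m=7\,\big[1-\sigma(h-1)\big(1-\sigma(2W-1)\big)\big]\,\big[1-\sigma(a-5)\big(\sigma(h-2)-\sigma(h-4)\big)\big],$$

$$b=\sigma(h-3)(a-5)+10\,\sigma(h-5),\qquad T(\xi)=m\,c(b),$$

and $T(0)=7e_0$. The range of $T$ lies in the cone

$$Y=\{h\,c(\alpha):0\le h\le7,\ 0\le\alpha\le n\}.$$

We divide the argument into three claims.

**Claim 1.** *$T$ is smooth, $T'$ has rank at most two, and $\|T'\|,\|T''\|\le L_0$ for an absolute constant $L_0$.*

For $h\le1$, $T$ is constant. Suppose $h\ge1$. Two pairs of coordinates that each carry at least $2/3$ of $\|\xi\|^2$ must overlap. So, near any point, only two consecutive functions $w_j$ can be nonzero. It follows that $W$ has absolutely bounded first and second derivatives. The same holds for $a$ on $\{W>1/4\}$, where locally $a=j+w_{j+1}/W$.

On $\{W<1/2\}$ we have $T=7(1-\sigma(h-1))e_0$. On $\{W>1/4\}$, the only factor in the derivatives that is not absolutely bounded is $a-5$, multiplied by derivatives of $\sigma(h-3)$. These vanish unless $3<h<4$. In that region either $0\le a\le6$, or $T$ vanishes in a neighborhood of the point. This gives the bounds. The rank assertion holds because $T$ factors locally through $h$ or through $(m,b)$.

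**Claim 2.** *If $y=h\,c(\alpha)\in Y$ and $\alpha\le n-3$, then $\|T(y)-y\|\ge1$.*

This is clear for $h=0$. For $h>0$, we have $W\ge1$ and $|a-\alpha|\le2$ at $y$. There are three cases.

- If $m=7$ and $h\le6$, then $\|T(y)\|-\|y\|\ge1$.
- If $m=7$ and $h>6$, then $b=a+5\ge\alpha+3$. Hence $T(y)\perp y$, and $\|T(y)-y\|>6$.
- If $m<7$, then $a>5$ and $2<h<5$. So $0\le b\le a-5\le\alpha-3$. Again $T(y)\perp y$, and $\|T(y)-y\|>2$.

**Claim 3.** *Let $\ell\le n-5$. If $\xi_j=0$ for all $j>\ell$, then $T(\xi)$ is a multiple of $c(\alpha)$ for some $\alpha\in[0,\ell+5]$.*

Indeed, $w_j=0$ for $j>\ell$. So $a\le\ell$, and hence $b\le\ell+5$.

For a linear isometry $V:\mathbb R^{n+1}\to\mathcal H$, define

$$F(x)=\gamma\big(x-\tfrac17VT(7V^*x)\big).$$

By Claim 1, (A3) and (ii) hold for a small absolute constant $\gamma\le1$. The second term of $F$ maps weakly convergent sequences to norm convergent ones. Together with the weak lower semicontinuity of the norm, this gives (A4).

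The set $Y$ is the image of $[0,7]\times[0,n]$ under a map with an absolute Lipschitz constant. It can therefore be split into $O(N\eta^{-2})$ sets of diameter less than $\eta/4$. If $T(7V^*x)$ and $T(7V^*x')$ lie in the same set, with $x,x'\in\Omega$, then $\langle F(x)-F(x'),x-x'\rangle\ge-\eta$. For two points of an $\eta$-clique this quantity is at most $-2\eta$. This proves (i).

It remains to choose $V$. We may assume that the algorithm makes exactly $N$ queries $x_1,\dots,x_N$ and outputs $x_{N+1}$. Choose the unit vector $Ve_0$ arbitrarily. On receiving $x_i$, choose $Ve_j$ for $5(i-1)<j\le5i$ to be orthonormal, and orthogonal to all earlier columns and to $x_1,\dots,x_i$. Choose the last three columns in the same way at the end.

Then $V^*x_i$ is supported on the indices $j\le5(i-1)$. By Claim 3, $F(x_i)$ depends only on columns already chosen. Thus all answers are consistent with the final $V$.

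Let $\xi=7V^*x_{N+1}$ and $y=T(\xi)$. Since $5N+5=n-3$, Claims 1–3 give

$$1\le\|T(y)-y\|=\|T(y)-T(\xi)\|\le L_0\|y-\xi\|.$$

The point $p=Vy/7$ lies in $C$, and $\|x_{N+1}-p\|\ge\|\xi-y\|/7$. Therefore

$$\langle F(x_{N+1}),p-x_{N+1}\rangle=-\gamma\|x_{N+1}-p\|^2\le-\frac\gamma{49L_0^2}.$$

Take $\varepsilon_0=\gamma/(50L_0^2)$. ∎

**Remark 3.11.** Fix $K\ge\max\{100,5/\varepsilon_0\}$. Consider the problems on the unit ball of an infinite-dimensional space that satisfy Assumption 3.1 with $\varrho=1$ and $\omega(K^{-22})\le\bar\omega$. By Theorems 3.8 and 3.10, the optimal deterministic number of evaluations for accuracy $5/K$ grows at least linearly and at most quadratically in $\bar\omega$.

In Theorem 3.10, the symmetric part of $F'(x)$ has at most two negative eigenvalues. So a pointwise count of nonmonotone directions cannot replace the clique number in Theorem 3.8.

## 4. Applications

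This section bounds the clique number for several classes of problems. The results are theoretical, and no numerical tests are reported. Algorithm 1 is never told the structures described below.

**Proposition 4.1.** *Let Assumption 3.1 hold, and let $\eta>0$.*

- *(i) Suppose $\Omega$ is a union of $m$ sets, on each of which $F$ is pointwise at distance less than $\eta/4$ from a quasimonotone map. Then $\omega(\eta)\le m$.*
- *(ii) Suppose $F=F_0+F_1$, where $F_0$ is monotone and $F_1(\Omega)$ is covered by $m$ open balls of radius $\eta/4$. Then $\omega(\eta)\le m$.*
- *(iii) Suppose $F(x)=\Phi(x,\pi(x))$ for an arbitrary map $\pi:\Omega\to[0,1]^r$. Assume that each $\Phi(\cdot,a)$ is quasimonotone on $\Omega$, and that $\|\Phi(x,a)-\Phi(x,a')\|\le M\|a-a'\|_\infty$ with $M>0$. Then $\omega(\eta)\le(1+4M/\eta)^r$.*

**Proof.** (i) Suppose two points $x,y$ of an $\eta$-clique lie in one of the sets, and let $\Phi$ be the corresponding quasimonotone map. Since $\|x-y\|\le4$, both $\langle\Phi(x),y-x\rangle$ and $\langle\Phi(y),x-y\rangle$ are positive. This is a contradiction.

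(ii) Apply (i) to the preimages of the balls. A monotone map plus a constant is monotone.

(iii) Apply (i) to the preimages under $\pi$ of half-open cubes of side $\eta/(4M)$. ∎

**Corollary 4.2.** *In the setting of Proposition 4.1(iii), with $r\ge1$, Algorithm 1 finds a $(5/K)$-solution with at most*

$$K^{95}(1+4MK^{22})^{2r}$$

*evaluations of $F$ and $((1+M)K)^{O(r)}$ operations. It needs no access to $\Phi$, $\pi$ or $r$.*

**Proof.** Combine Theorem 3.8 with Proposition 4.1(iii). ∎

**Remark 4.3.** The class in Corollary 4.2 includes all smooth problems in $\mathbb R^r$: take $\pi$ affine and injective, and let $\Phi$ depend only on $a$. In particular, its members need not have Minty solutions.

The exponent must be of order $r$ for deterministic methods. By [12], for $r\ge3$ and a suitable fixed Lipschitz constant, finding $x$ with $\|x-f(x)\|\le h$ for a Lipschitz self-map $f$ of the $r$-cube requires order $h^{-(r-2)}$ evaluations.

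To transfer this bound, extend $f$ by projection onto the cube. Interpolate it with a smooth partition of unity on a grid of mesh $h$. The interpolant $\tilde f$ is within $O(h)$ of $f$, its second derivative is $O(1/h)$, and each of its values uses $2^r$ values of $f$. After the cube is rescaled, a constant multiple of $h(I-\tilde f)$ satisfies (A3). Testing an $h^3$-solution $x$ against $y=\tilde f(x)$ gives $\|x-f(x)\|=O(h)$. Hence order $\varepsilon^{-(r-2)/3}$ evaluations are necessary, with constants depending on $r$.

In the following examples we assume that the data are smooth enough for Assumption 3.1 to hold after normalization. We also assume Lipschitz dependence on the aggregates, which range over a bounded box. The number of variables enters the bounds only through these constants and $\varrho$.

**Example 4.4 (price adjustment).** Consider an exchange economy with $r$ consumers and any number of goods. Let consumer $i$ have endowment $w_i$, Hicksian demand $h_i(p,u)$, and utility level $\pi_i(p)$ at prices $p$. On a convex set of positive prices, the excess supply is

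$$F(p)=\sum_{i=1}^r\big(w_i-h_i(p,\pi_i(p))\big).$$

For fixed $u$, expenditure minimization gives $\langle h_i(p,u)-h_i(p',u),p-p'\rangle\le0$. So Proposition 4.1(iii) applies. By Walras' law, an $\varepsilon$-solution is a price vector whose excess demand has value at most $\varepsilon$, in normalized units, at every admissible price vector.

Thus an auctioneer who observes only aggregate excess demand can find such prices in $\varepsilon^{-O(r)}$ rounds. The utility levels $\pi_i(p)$ are never observed, so a direct search over them is not available. For unrestricted economies, price adjustment can require exponentially many rounds in the number of goods [21]. Algorithms for a fixed number of agents, such as [22], take the utility functions as input.

**Example 4.5 (Nash–Cournot models).** Let the firms have convex costs $c_i$, and let the inverse demand $p$ be nonincreasing. The first-order equilibrium conditions are given by

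$$F_i(x)=c_i'(x_i)-p(Q)-p'(Q)x_i,\qquad Q=\sum_jx_j .$$

For fixed $Q$ this map is monotone in $x$. Corollary 4.2 applies with $r=1$, whatever the curvature of $p$.

**Example 4.6 (image restoration with estimated blur).** In the restoration model of [1], suppose the blur $A_a$ depends on $r$ parameters, such as the length and angle of a motion blur. Suppose also that an estimator $\pi$ computes these parameters from the current image. For an observed image $y^*$ and a convex regularizer $\mathcal R$, a self-consistent restoration solves the variational inequality with

$$F(x)=A_{\pi(x)}^*\big(A_{\pi(x)}x-y^*\big)+\nabla\mathcal R(x).$$

In general this map is neither a gradient nor pseudomonotone. It is monotone when the parameters are frozen, so Corollary 4.2 applies.

## 5. Conclusions

For smooth equilibrium problems on bounded convex sets, pseudomonotonicity near the feasible set is the first level of a hierarchy indexed by a clique number. One method solves every level, at a cost polynomial in that number and in the inverse accuracy, and independent of the dimension. At a small fixed accuracy, the optimal deterministic number of evaluations lies between the first and second powers of the clique number.

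Three questions remain open. The first is the exact power of $\omega$. The second is whether Theorem 3.8 holds when $F$ is merely Lipschitz. The third is whether it suffices to count cliques in $C$ itself.
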